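\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\avg}{\operatorname{avg}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Scaled Relative Graphs That Enclose the Origin:\\
The $1/\log n$ Threshold for Well-Conditioned Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled relative graph (SRG) describes a nonlinear operator by a subset of the complex plane. We ask how hard it is to solve $Ax=0$ in $\R^n$ when the SRG of $A$ stays within $\varepsilon$ of a circle around the origin. For the unit circle, this means that $A$ preserves distances up to a factor $1\pm\varepsilon$, so the solution is unique and the condition number is nearly $1$. We show that the complexity changes abruptly when $\varepsilon$ is of order $1/\log n$. Below this threshold, $O(n)$ evaluations halve the residual. Above it, every randomized method needs $2^{n^{\Omega(1)}}$ queries, even if $A$ is smooth and each query returns all derivatives. Consequently, an SRG-full class is intractable whenever its SRG has such a circle in its interior.
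\end{abstract}

\section{Introduction}

Guarantees for solving $Ax=0$ are usually stated for a class of operators, such as the Lipschitz and strongly monotone ones. Ryu, Hannah, and Yin \cite{RHY} showed that the standard classes correspond to subsets of the plane through the scaled relative graph (SRG), which does for a nonlinear operator much of what the spectrum does for a matrix. When the SRG lies in a disk that is centered on the real axis and misses the origin, a forward step is a contraction and the dimension plays no role.

This paper concerns SRGs that avoid the origin but go around it. For a matrix the price is moderate: Krylov methods may stall, but $n$ products determine the matrix. For nonlinear operators, we show that the price can be equally moderate or exponential in a power of $n$. The thickness of the SRG decides which, and the critical thickness is of order $1/\log n$.

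\subsection{Solving equations with operator properties}

For $a\in\R$ and $\varepsilon>0$, let $\cA_{a,\varepsilon}$ be the class of operators $A\colon\R^n\to\R^n$ whose SRG lies in the annulus $\{z: 1-\varepsilon\le|z-a|\le1+\varepsilon\}$. Equivalently, $V=A-aI$ satisfies
\begin{equation}\label{eq:dist}
(1-\varepsilon)\|x-y\|\le\|Vx-Vy\|\le(1+\varepsilon)\|x-y\|\qquad\text{for all }x,y.
\end{equation}
If $|a|>1+\varepsilon$, then $I-A/a$ is a contraction. If $|a|<1-\varepsilon$, the annulus encloses the origin. Then $A$ is Lipschitz and inverse Lipschitz, it has exactly one zero, and the residual $\|Ax\|$ is comparable to the distance from that zero. The basic task is to halve the residual, since repeating this gives linear convergence.

\begin{theorem}\label{thm:main}
For every $a\in(-1,1)$ there are $c_a,C_a>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
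\item[(i)] If $\varepsilon\le c_a/\ln n$, a deterministic method halves the residual of any $A\in\cA_{a,\varepsilon}$, from any starting point, using $O_a(n)$ values of $A$.
\item[(ii)] If $\varepsilon\ge C_a/\ln n$, there is a distribution on $C^\infty$ operators in $\cA_{a,\varepsilon}$ with the following property. Every randomized method that makes at most $2^{n^{1/101}}$ local queries finds an $x$ with $\|Ax\|\le\frac12\|A0\|$ with probability at most $2^{-n^{1/101}}$.
\end{enumerate}
\end{theorem}

A local query at $x$ returns $A$ on a neighborhood of $x$, and hence all derivatives at $x$. For $a=0$, part (ii) says that a square system can be intractable even though every singular value of its Jacobian, at every point, is $1+O(1/\log n)$. Part (i) says that $1/\log n$ cannot be replaced by anything of smaller order. Figure~\ref{fig:regimes} shows the three regimes.

\begin{figure}[ht]
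\centering
\begin{tikzpicture}[scale=0.8]
\foreach \x/\c/\t/\lab in {0/1.5/0.2/{dimension-free}, 5.5/0.2/0.03/{$O(n)$ queries}, 10/0.2/0.2/{$2^{n^{\Omega(1)}}$ queries}}{
\fill[gray!60,even odd rule] (\x+\c,0) circle (1+\t) (\x+\c,0) circle (1-\t);
\draw[<->] (\x+\c-1.8,0)--(\x+\c+1.5,0);
\draw[<->] (\x,-1.4)--(\x,1.4);
\node at (\x+\c,-1.8) {\lab};}
\end{tikzpicture}
\caption{An annulus that does not enclose the origin, a thin one that does, and a thicker one that does.}\label{fig:regimes}
\end{figure}

\subsection{Prior work and contribution}

The SRG was introduced in \cite{RHY}, and was developed for linear operators in \cite{Pates} and for feedback systems in \cite{CFS}. Section 5 of \cite{RHY} asks whether inverse Lipschitz continuity can replace strong monotonicity, and shows that Douglas--Rachford splitting for monotone operators can then fail to be a contraction. We ask what inverse Lipschitz continuity achieves without monotonicity, and we allow every method.

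Exponential lower bounds are classical for general Lipschitz equations \cite{Sikorski} and for Brouwer fixed points \cite{HPV}. Those problems do not assume that the operator is invertible. For linear systems, matrix-vector lower bounds grow with the condition number but cannot exceed $n$ \cite{NY,DEM}. With a bound on the second derivative, Gauss--Newton methods have global guarantees \cite{Nesterov,YG}. An SRG is unchanged when the domain and range are rescaled together, so it supplies no such bound.

The closest work is that of Su, Zhang, and Zhao \cite{SZZ}. They show that bi-Lipschitz \emph{gradient} equations on the whole space have dimension-free complexity, and they obtain an exponential deterministic lower bound when queries are confined to a bounded domain. Theorem~\ref{thm:main} shows that the whole-space problem becomes intractable once the Jacobian need not be symmetric. We know of no published superpolynomial lower bound for that problem at any constant condition number.

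The scale $1/\log n$ comes from the geometry of near-isometries. Kalton \cite{Kalton} proved that a map satisfying \eqref{eq:dist} on the unit ball is within $O(\varepsilon\log n)$ of an affine isometry, and Matou\v{s}kov\'a \cite{Mat} showed that the logarithm is necessary. Part (i) combines this with Broyden's update \cite{Broyden} and a standard mistake bound \cite{CLW}.

Our main contribution is part (ii), which shows that the problem is intractable within a constant factor of the point where Kalton's estimate stops being useful. Several of its ingredients are borrowed. Rotations whose angle is logarithmic in the radius go back to John \cite{John} and also drive the example in \cite{Mat}. Chains that reveal one secret per query are standard \cite{NY,CDHS}, and Jang and Ryu \cite{JR} use one for contractions with higher-order oracles. The recursive schedule of Section~\ref{s:chain} resembles Bennett's reversible pebbling \cite{Bennett}. Section~\ref{s:hide} uses random Fourier features \cite{RR} to write a message on top of an arbitrary signal, in the spirit of \cite{Costa}. Known results are labeled Facts, and we include their short proofs.

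\section{Preliminaries}

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $O(\cdot)$ and $\lesssim$ hide universal constants, and $O_a(\cdot)$ hides constants depending on $a$.

\textbf{Scaled relative graphs.}
The SRG of a single-valued operator is
\[
\cG(A)=\Big\{\tfrac{\|Ax-Ay\|}{\|x-y\|}\,e^{\pm i\angle(Ax-Ay,\,x-y)}: x\ne y\Big\}.
\]
The SRG of a class is the union of the SRGs of its members. A class $\cA$ is \emph{SRG-full} if $\cG(A)\subseteq\cG(\cA)$ implies $A\in\cA$. For real $\beta\ne0$ we have $\cG(\beta A)=\beta\cG(A)$ and $\cG(A+\beta I)=\cG(A)+\beta$ \cite[Theorem 4]{RHY}, which gives \eqref{eq:dist}. A map satisfying \eqref{eq:dist} is said to have \emph{distortion} $\varepsilon$. If $\varepsilon<1$ it is onto, since its range is closed and, by invariance of domain, open.

\textbf{Derivatives.}
Our constructions involve finitely many locally Lipschitz functions of $x\in\R^n$. At almost every $x$ all of them are differentiable. We fix such an $x$ and a direction $\dot x$, and a dot denotes the derivative in that direction. A function that attains its extreme value at $x$ has derivative zero there. A finite maximum has the same derivative as any function attaining it.

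\textbf{Two standard tools.}
The following are proved in the appendix.

\begin{fact}\label{f:had}
Let $F\colon\R^d\to\R^d$ be locally Lipschitz and let $0<\gamma<1/10$. Let $Q$ be a uniformly continuous matrix field with singular values in $[1-\gamma,1+\gamma]$, and suppose $\|DF-Q\|\le\gamma$ almost everywhere. Then $F$ is a bijection with distortion $3\gamma$. So is every mollification of $F$ whose radius is small enough in terms of $\gamma$ and the modulus of continuity of $Q$.
\end{fact}

\begin{fact}\label{f:max}
Let $w\in[0,\infty)^N$ and $y\in\R^N$. For $b$ with $w_b>0$, let $f_b$ be the maximum of $|\sum_{i\in I}w_iy_i|/\sum_{i\in I}w_i^2$ over intervals $I\ni b$. Then $\sum_b w_b^2f_b^2\lesssim\|y\|^2$.
\end{fact}

\section{Tractability of thin annuli}

We need only a weak form of Kalton's theorem, which has a short proof for maps defined on the whole space.

\begin{fact}[cf.\ \cite{Kalton}]\label{f:kalton}
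For every $\vartheta\in(0,1)$ there is $c>0$ with the following property. Let $n\ge2$ and let $V\colon\R^n\to\R^n$ have distortion $\varepsilon\le c/\ln n$. For all $x$ and $r>0$ there is a matrix $T$ with $\|T\|\le2$ and
\[
\|V(x+rv)-Vx-rTv\|\le\vartheta r\qquad\text{whenever }\|v\|\le1.
\]
\end{fact}

\begin{proof}
Assume $\varepsilon\le1/10$. For any $p$ and $v$, put $y_\pm=V(p\pm v)-Vp$ and $\Delta=y_++y_-$. Since $V$ is onto, there is $p'$ such that $d=Vp'-Vp$ has norm $\|v\|$ and points along $\Delta$. Then $\|p'-p\|\le2\|v\|$ and
\[
\|y_+-d\|^2+\|y_--d\|^2-2\|d\|^2-\|y_+\|^2-\|y_-\|^2=-2\|v\|\|\Delta\|.
\]
The left side vanishes if $y_\pm$ and $d$ are replaced by $\pm v$ and $p'-p$. Since $V$ changes squared distances by a relative amount of at most $3\varepsilon$, we get $\|\Delta\|\le42\varepsilon\|v\|$.

Normalize $x=0$ and $r=1$, and write $D(p,v)=V(p+v)-Vp$. The last estimate, applied $k$ times, gives $\|D(p,v)-2^{-k}D(p,2^kv)\|\le21\varepsilon k\|v\|$. Hence, for $\|v\|\le1$,
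\[
\|D(p,v)-D(0,v)\|\le42\varepsilon k+4\cdot2^{-k}\|p\|.
\]
Let $\bar V$ be the convolution of $V$ with $N(0,\sigma^2I)$, and let $T=D\bar V(0)$. Gaussians with this covariance and with centers $0$ and $z$ are within $\|z\|/\sigma$ in $L^1$. Thus $\|D\bar V(z)-T\|\le2\|z\|/\sigma$. Averaging over $p\sim N(0,\sigma^2I)$ yields
\[
\|D(0,v)-Tv\|\le1/\sigma+42\varepsilon k+4\cdot2^{-k}\sigma\sqrt n.
\]
Take $\sigma=3/\vartheta$, $k=\lceil\log_2(36\sqrt n/\vartheta^2)\rceil$, and $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\ell=(1-|a|)/2$. For $\varepsilon\le\ell$ we have $\|Ax-Ay\|\ge\ell\|x-y\|$. Given $x$ with $Ax\ne0$, set
\[
r=2\|Ax\|/\ell,\qquad f(v)=(A(x+rv)-Ax)/r,\qquad y=-Ax/r.
\]
Then $\|y\|=\ell/2$, and it suffices to find $v$ with $\|f(v)-y\|\le\ell/4$. By Fact~\ref{f:kalton}, there is an unknown $T$ with $\|T\|\le3$ and $\|f(v)-Tv\|\le\ell/16$ on the unit ball.

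Maintain a matrix $B$, initially zero. If $Bv=y$ has a solution in the unit ball, choose it. Otherwise there is a unit vector $v$ with $\|Bv\|\le\ell/2$, and we choose that. Evaluate $f(v)$ and stop if $\|f(v)-y\|\le\ell/4$.

If we do not stop, then $e=f(v)-Bv$ has norm at least $\ell/4$ in both cases. Replace $B$ by $B+ev^T$. This changes $\|B-T\|_F^2$ by
\[
2\langle e,(B-T)v\rangle+\|e\|^2\|v\|^2\le-\|e\|^2+\tfrac{\ell}{8}\|e\|\le-\ell^2/32.
\]
Initially $\|B-T\|_F^2\le9n$, so there are at most $288n/\ell^2$ updates.
\end{proof}

\section{A chain of rotations}\label{s:chain}

The hard operator imitates a cyclic shift on about $2^s$ hidden coordinates, although the dimension is only polynomial in $s$. The equation asks for a large first output coordinate. This requires a large last input coordinate, and a query reveals only one new coordinate.

There are three difficulties. First, a link of the shift must stay off until a method has reached it, and turning many links on together distorts distances. We turn them on at different amplitudes, in a recursive order. Second, $\R^n$ has room to move only polynomially many hidden coordinates at once. We therefore turn off any part of the chain that is dominated by what comes after it. Third, an undiscovered coordinate must be exponentially small at almost every point while having a gradient of norm about $1$. This section handles the first two difficulties, and Section~\ref{s:hide} handles the third.

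From now on $s$ is a sufficiently large integer, and
\[
\kappa=\frac1{\ln s},\qquad N=3\cdot2^s-2,\qquad
\alpha_r=\tfrac1{12}e^{-(3s-r)s^8}\ \ (0\le r\le3s),\qquad
\delta=\frac{\alpha_0}{s^2\sqrt N}.
\]
Note that $\ln(1/\delta)\lesssim s^9$. Let $\chi(y)=\min\{1,\max\{0,y\}\}$, with $\chi(-\infty)=0$. Rotating coordinates $(i,j)$ by $\theta$ means
\[
(y_i,y_j)\mapsto(y_i\cos\theta+y_j\sin\theta,\,-y_i\sin\theta+y_j\cos\theta).
\]

\subsection{The gates}

A tree of height $0$ is a leaf. A tree of height $h\ge1$ has a root with three children, which are, in order, the roots of two trees of height $h-1$ and a leaf. The tree of height $s$ has $N$ vertices. Label them $1,\dots,N$ in preorder, so that the subtree of $v$ is an interval $I_v=[v,\bar v]$.

Suppose $c$ is the $i$th child of a vertex $v$ of height $h$. \emph{Gate} $c$ rotates coordinates $(v,c)$ of $\R^N$ by an angle $\theta_c$. We call it a gate of $v$ and give it the \emph{rank} $r(c)=3(h-1)+i$. Gates of equal rank act on disjoint pairs. Let $U$ be the orthogonal matrix that applies the gates in order of increasing rank. The \emph{output} of $v$ is the value in coordinate $v$ just after its three gates, and the output of a leaf is its input. If all angles are $\pi/2$, then $U$ is the cyclic shift up to signs, and gate $c$ is the link from $c-1$ to $c$.

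The angles depend on a vector of weights $w\in[0,\infty)^N$. Put
\[
T_b^2=\sum_{i\ge b}w_i^2,\qquad M_v^2=\sum_{i\in I_v}w_i^2,\qquad p_v=M_v/T_v.
\]
Let $\pi_v=1$ if $v$ has even height and $\pi_v=2$ otherwise. For a gate $c$ of $v$, define
\[
H_c=\chi\Big(s^{-8}\ln\frac{T_{c-1}}{\alpha_{r(c)-1}}\Big),\qquad
S_v=\chi\big(\pi_v+\kappa\ln(2p_v)\big),\qquad
\theta_c=\frac\pi2H_cS_v.
\]
If $T_v\le\alpha_0$, then $H_c=0$ and we take $\theta_c=0$. Thus $U=U(w)$ is locally Lipschitz in $w$.

The factor $H_c$ rises from $0$ to $1$ as $T_{c-1}$ goes from $\alpha_{r(c)-1}$ to $\alpha_{r(c)}$. The factor $S_v$ rises as $2p_v$ goes from $1/s$ to $1$ at even heights, and from $1/s^2$ to $1/s$ at odd heights. A label is \emph{active} if it belongs to a gate with a nonzero angle.

\subsection{Properties of the chain}

\begin{proposition}\label{p:chain}
Let $u\in\R^N$ satisfy $|u_b|\le w_b+\delta$ for all $b$.
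\begin{enumerate}
\item[(a)] If $w_b=0$ for all $b>\ell$, no label above $\ell+1$ is active. If $\|w\|\le\alpha_0$, no label is active. If $\|w\|\le1/\alpha_0$, at most $O(s^{14})$ labels are active.
\item[(b)] $|(Uu)_1|\le w_N+1/4$.
\item[(c)] $\|\dot Uu\|\lesssim\kappa\|\dot w\|$.
\end{enumerate}
\end{proposition}

The important point is that the constant in (c) does not grow with the height of the tree. This is why the factors $S_v$ change at different times for even and odd heights.

\begin{proof}
(a) The first two statements follow from the definition of $H_c$. If $S_v>0$, then $2p_v>s^{-2}$, so
\begin{equation}\label{eq:drop}
T_{\bar v+1}^2=(1-p_v^2)T_v^2\le\big(1-\tfrac1{4s^4}\big)T_v^2.
\end{equation}
Vertices of one height have disjoint intervals. When $\|w\|\le1/\alpha_0$, at most $O(s^4\ln(1/\alpha_0))=O(s^{13})$ of them can therefore have both $S_v>0$ and $T_v>\alpha_0$. Sum over the $s$ heights.

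\smallskip
(b) We show by induction on $r=r(c)$ that, just after gate $c$ of $v$, coordinate $v$ has magnitude at most
\begin{equation}\label{eq:wire}
T_{\bar c}+3\alpha_r.
\end{equation}
Just before the gate, coordinate $v$ holds either $u_v$, in which case $v=c-1$, or the value left by the previous sibling of $c$. Its magnitude is thus at most $T_{c-1}+3\alpha_{r-1}$. Coordinate $c$ holds the output of $c$, of magnitude at most $T_{\bar c}+3\alpha_{r-1}$. There are three cases.
\begin{itemize}
\item If $H_c<1$, then $T_{c-1}<\alpha_r$. Both inputs are at most $2\alpha_r$, so the result is at most $3\alpha_r$.
\item If $S_v<1$, then $p_v<1/2$ and $M_v\le T_{\bar v+1}\le T_{\bar c}$. The result is at most $\|u_{I_v}\|\le M_v+\alpha_0$.
\item Otherwise $\theta_c=\pi/2$, and the result is the output of $c$.
\end{itemize}
This proves \eqref{eq:wire}, and the last gate gives (b). Let $\rho_c$ be the norm of the pair entering gate $c$. The bounds on the inputs also show that
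\begin{equation}\label{eq:rho}
\rho_c\le6T_{c-1}\qquad\text{whenever }T_{c-1}\ge\alpha_{r(c)-1}.
\end{equation}

\smallskip
(c) We have $\dot Uu=\sum_c\dot\theta_c\rho_cn_c$, where $n_c$ is a unit vector in the plane of gate $c$, carried through the later gates. We treat the two parts of $\dot\theta_c=\frac\pi2(\dot H_cS_v+H_c\dot S_v)$ separately.

\emph{Terms containing $\dot H_c$.}
A nonzero term of rank $r$ has $S_v>0$ and $\alpha_{r-1}\le T_{c-1}\le\alpha_r$. Suppose $c<c'<c''$ are three such gates. Applying \eqref{eq:drop} to the parent of $c'$ gives $T_{c''-1}^2\le(1-\frac1{4s^4})T_{c-1}^2$. So there are $O(s^{12})$ such gates. By \eqref{eq:rho}, each has $\rho_c|\dot H_c|\le6s^{-8}\|\dot w\|$. The vectors $n_c$ of one rank are orthonormal, so each rank contributes $O(s^{-2})\|\dot w\|$. All ranks together contribute $O(1/s)\|\dot w\|$.

\emph{Terms containing $\dot S_v$.}
Call $v$ \emph{light} if $T_v>0$ and $p_v\le1/2$. Only light vertices contribute. The ratio $M_v/T_{\bar v+1}$ is an increasing function of $p_v$, and it does not increase from a parent to a child. Hence $p_v$ does not increase downward from a light vertex, and the light vertices form disjoint complete subtrees.

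Call a vertex \emph{closed} if it is a leaf, or if its three angles are all $0$ or all $\pi/2$. We claim that any nine consecutive vertices of a downward path in a light subtree include a closed one.

Over a light subtree, $T_b$ varies by a factor of at most $2/\sqrt3$. So, apart from at most two exceptional heights, every non-leaf vertex has its three factors $H_c$ all $0$ or all $1$. Nine consecutive non-leaf vertices contain three consecutive ones of nonexceptional height. Among these is a parent of odd height with a child of even height. They cannot both have $0<S<1$, since the parent would have $2p<1/s$ and the child $2p>1/s$. One of them is closed, and the claim follows.

The output of a closed vertex is the input at that vertex or at its last child, which is a leaf. So nothing from its non-leaf children passes above it. This has two consequences for a gate $c$ of a light vertex $v$.

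First, the pair entering gate $c$ depends only on inputs in $I_v$ within tree distance $10$ of $v$. Calling this set of labels $B_v$, we get
\begin{equation}\label{eq:local}
\rho_c^2\le\sum_{b\in B_v}u_b^2\le2\sum_{b\in B_v}(w_b^2+\delta^2).
\end{equation}

Second, we may apply the gates of all light vertices before all other gates. Indeed, gates of different vertices commute unless one vertex is the parent of the other, and children of light vertices are light. Thus $n_c=W\tilde n_c$, where $W$ is orthogonal and independent of $c$, and $\tilde n_c$ is carried only through gates of light vertices. By the claim, $\tilde n_c$ is supported within distance $10$ of $v$. The tree has bounded degree, so these supports have bounded overlap. The squared norm of the sum we are estimating is therefore at most a constant times
\begin{equation}\label{eq:sum}
\sum_c\rho_c^2H_c^2\dot S_v^2.
\end{equation}

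It remains to bound \eqref{eq:sum}. We have $|\dot S_v|\le\kappa|\dot M_v/M_v-\dot T_v/T_v|$. The two quotients are those of Fact~\ref{f:max} with $y=\dot w$, for the intervals $I_v$ and $[v,N]$. Thus $|\dot S_v|\le2\kappa f_b$ for every $b\in I_v$ with $w_b>0$. Moreover, a nonzero term has $M_v\ge\alpha_0/(2s^2)$, so $|\dot S_v|\le4\kappa s^2\|\dot w\|/\alpha_0$. Use the first bound on the terms $w_b^2$ of \eqref{eq:local} and the second on the terms $\delta^2$. Each label lies in boundedly many sets $B_v$, so \eqref{eq:sum} is at most a constant times
\[
\kappa^2\sum_bw_b^2f_b^2+\kappa^2\frac{N\delta^2s^4}{\alpha_0^2}\|\dot w\|^2\lesssim\kappa^2\|\dot w\|^2.\qedhere
\]
\end{proof}

\section{Hiding the coordinates}\label{s:hide}

We now realize the $N$ coordinates in a space of dimension at most $s^{100}$. Put
\[
\sigma_j=\delta s^j,\qquad Y_j=s^{17}\sigma_{j-1},\qquad \mu=s^{-44},\qquad m=s^{90}.
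\]
Let $J$ be the least integer with $\sigma_J\ge1/\delta$, so $J\lesssim s^9$. Write points as $x=(x_0,x_1,\dots,x_J)$ with $x_0\in\R$ and $x_j\in\R^m$. Label $1$ uses $x_0$. Every other label has one feature in each block $x_j$, and we first explain how $J$ features are merged into one coordinate.

\subsection{Merging the scales}

For $t\in\R^J$ and $q\ge0$, define the \emph{level}
\[
\lambda(t,q)=\max\{q,\ |t_1|-\sigma_0,\ \dots,\ |t_J|-\sigma_{J-1}\}.
\]
Let $R(\lambda)$ apply, for $j=1,\dots,J-1$ in turn, the rotation of coordinates $(1,j+1)$ by $\frac\pi2\chi(\kappa\ln(\lambda/\sigma_j))$. Define
\[
\Psi_q(t)=R(\lambda(t,q))\,t.
\]
The first coordinate of $\Psi_q(t)$ reads the feature whose scale matches the level. A large $q$ prevents the fine features from being read.

\begin{lemma}\label{l:psi}
Write $\lambda=\lambda(t,q)$ and $R=R(\lambda)$.
\begin{enumerate}
\item[(a)] $|\Psi_q(t)_1|\le3\lambda+\delta$ and $\|\dot Rt\|\le5\kappa|\dot\lambda|$.
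\item[(b)] $\Psi_q$ is a bijection. Its inverse is $2$-Lipschitz and is also Lipschitz in $q$.
\item[(c)] For $j<J$ we have $|t_j+\Psi_q(t)_{j+1}|\le5\sigma_{j+1}$. If $\lambda\ge\sigma_{j+1}$, then $Re_j=-e_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $|t_j|\le\lambda+\sigma_{j-1}$. If $\lambda\le\sigma_1$, then $R=I$. If $\lambda\ge\sigma_J$, then $R$ is constant and $(Rt)_1=t_J$. If $\sigma_j\le\lambda\le\sigma_{j+1}$ with $1\le j<J$, the rotations before the $j$th have angle $\pi/2$ and those after it have angle $0$. The pair entering the $j$th rotation is then $(t_j,t_{j+1})$, of norm at most $2\sqrt2\lambda$, and its angle changes at rate at most $\frac\pi2\kappa|\dot\lambda|/\lambda$. This proves (a).

The level is $1$-Lipschitz in $t$ and in $q$. By (a), $\|D\Psi_q-R\|\le5\kappa$ almost everywhere, and $\Psi_q$ is $5\kappa$-Lipschitz in $q$. Now (b) follows from Fact~\ref{f:had}.

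If $\lambda\ge\sigma_{j+1}$, the first $j$ rotations have angle $\pi/2$. Hence $Re_j=-e_{j+1}$ and $(Rt)_{j+1}=-t_j$. Otherwise $|t_j|,|t_{j+1}|\le2\sigma_{j+1}$ and $|(Rt)_{j+1}|\le\|(t_j,t_{j+1})\|$. This proves (c).
\end{proof}

\subsection{Random features}

The secrets are vectors $\omega_2,\dots,\omega_N\in\mathbb C^m$ whose entries are independent and uniform on the unit circle. Products and exponentials of vectors are entrywise, and $\avg$ is the mean of the entries. With $\zeta_j=\exp(i\sqrt m\,x_j/Y_j)$, define, for $2\le b'\le b\le N$,
\[
t_{b,j}=\sqrt2\,Y_j\Im\avg(\omega_b\zeta_j),\qquad
P_{b,b',j}=\Re\avg(\omega_b\omega_{b'}\zeta_j^2).
\]
The gradient of $t_{b,j}$ with respect to $x_j$ is $g_{b,j}=\sqrt{2/m}\,\Re(\omega_b\zeta_j)$. Direct computation gives
\begin{equation}\label{eq:gram}
\langle g_{b,j},g_{b',j}\rangle=\Re\avg(\omega_b\overline{\omega_{b'}})+P_{b,b',j},
\qquad
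\|\dot g_{b,j}\|\le\sqrt2\,\|\dot x_j\|/Y_j.
\end{equation}
The functions $t_{b,j}$ and $Y_jP_{b,b',j}$ are $2$-Lipschitz.

The gradients are nearly orthonormal except where some $P$ is large. We record this event in a number that disables the affected features:
\[
q_b=\max\Big\{0,\ \max_{j,\ b'\le b}\big(Y_j|P_{b,b',j}|-\sigma_{j-1}\big)\Big\}.
\]
Put $t_b=(t_{b,1},\dots,t_{b,J})$ and
\[
\lambda_b=\lambda(t_b,q_b),\qquad u_b=\Psi_{q_b}(t_b)_1.
\]
For label $1$, put $t_1=u_1=x_0$, $\lambda_1=|x_0|$, and $q_1=0$. Then $|u_b|\le3\lambda_b+\delta$ for every $b$. All quantities with label $b$ depend only on $x$ and $\omega_2,\dots,\omega_b$.

Call $1$, $\omega_b$, and $\omega_b\omega_{b'}$ the \emph{monomials}. The secrets are \emph{incoherent} if $|\avg(\phi\bar\psi)|\le\mu$ for all distinct monomials $\phi,\psi$. By Hoeffding's inequality, the mean of $m$ independent uniform points on the circle exceeds $\mu$ in modulus with probability at most
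\begin{equation}\label{eq:hoeff}
4e^{-m\mu^2/4}=4e^{-s^2/4}.
\end{equation}
There are at most $N^4$ pairs of monomials, so the secrets are incoherent with probability at least $1/2$.

\begin{lemma}\label{l:bessel}
Suppose the secrets are incoherent.
\begin{enumerate}
\item[(a)] For any set $B$ of at most $1/\mu$ labels, $\sum_{b\in B}\|\dot t_b\|^2\le4\|\dot x\|^2$.
\item[(b)] The vectors $q=(q_b)$ and $\lambda=(\lambda_b)$ satisfy $\|\dot q\|+\|\dot\lambda\|\lesssim\|\dot x\|$ and $\|\lambda\|\lesssim\|x\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Gershgorin's theorem, any family of at most $1/\mu$ distinct monomials satisfies
\begin{equation}\label{eq:bessel}
\sum_\phi|\avg(\phi y)|^2\le2\avg|y|^2\qquad\text{for all }y\in\mathbb C^m.
\end{equation}
We have $\dot t_{b,j}=\sqrt{2m}\,\Re\avg(\omega_b\zeta_j\dot x_j)$, so (a) follows.

If $b\ge2$ and $\lambda_b>0$, then for some $j$ either $|\avg(\omega_b\zeta_j)|>s^{-17}/\sqrt2$ or $|\avg(\omega_b\omega_{b'}\zeta_j^2)|>s^{-17}$ for some $b'\le b$. By \eqref{eq:bessel}, at most $6s^{34}$ labels do this for a given $j$. So fewer than $1/\mu$ labels have $\lambda_b>0$. All other labels have $\dot\lambda_b=\dot q_b=0$.

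For each $b$ with $q_b>0$, choose $(j,b')$ attaining the maximum in its definition. Different labels $b$ give different monomials $\omega_b\omega_{b'}$, so \eqref{eq:bessel} yields $\|\dot q\|^2\le8\|\dot x\|^2$. Since $|\dot\lambda_b|\le\|\dot t_b\|+|\dot q_b|$, part (a) gives $\|\dot\lambda\|\lesssim\|\dot x\|$. Finally, incoherence with the monomial $1$ gives $\lambda=0$ at $x=0$, so $\|\lambda\|\lesssim\|x\|$.
\end{proof}

\subsection{The operator}

Set
\[
\eta=\min\{1,4/\|x\|^2\},\qquad w=3\eta\lambda,\qquad U=U(w).
\]
The factor $\eta$ turns the chain off far from the origin. Define $t_1'=(Uu)_1$. For $b\ge2$, define $t_b'$ by requiring that $\Psi_{q_b}(t_b')$ equal $\Psi_{q_b}(t_b)$ with its first coordinate replaced by $(Uu)_b$. Let $t$ and $t'$ collect all labels, and let $G$ be the Jacobian of $x\mapsto t$. Our map is
\[
F(x)=x+G^T(t'-t).
\]
In other words, $F$ moves $x$ along the feature gradients by the amounts that the chain prescribes. Inactive labels have $t_b'=t_b$, and $F(x)_0=(Uu)_1$.

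\begin{proposition}\label{p:F}
There is an even mollifier of radius at most $\delta/8$, independent of the secrets, with the following property. For incoherent secrets, the mollification $\tilde F$ of $F$ is a $C^\infty$ bijection with distortion $O(\kappa)$. It satisfies $\tilde F(0)=0$ and $\sup_x\|\tilde F(x)-x\|\lesssim1/\alpha_0$.
\end{proposition}

\begin{proof}
Let $\lambda_b'=\lambda(t_b',q_b)$. Let $\mathbf R$ and $\mathbf R'$ be block diagonal with blocks $R(\lambda_b)$ and $R(\lambda_b')$, and with block $1$ for label $1$. Let $\mathbf U$ act as $U$ on the first coordinates of the blocks and fix all other coordinates. Then
\begin{equation}\label{eq:conj}
\mathbf R't'=\mathbf U\mathbf Rt.
\end{equation}
Define the orthogonal matrix $O=\mathbf R'^T\mathbf U\mathbf R$ and put
\[
Q=I+G^T(O-I)G.
\]
We show that $Q$ is nearly orthogonal and that $DF$ is close to $Q$.

By Lemma~\ref{l:bessel}, $\|w\|\lesssim\min\{\|x\|,1/\|x\|\}$. So there is a constant $C$ such that $U=I$ unless $\alpha_0/C\le\|x\|\le C/\alpha_0$. Outside this range $F(x)=x$ and $Q=I$. Inside it, $q_b$ and $4\|u\|$ are $O(1/\alpha_0)$ and hence less than $\sigma_J$. Let $B$ be the set of active labels. By Proposition~\ref{p:chain}(a), $|B|\lesssim s^{14}$.

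\emph{Step 1: $Q$ is nearly orthogonal.}
The matrix $O$ fixes the blocks of inactive labels. It also fixes coordinate $(b,j)$ when $q_b\ge\sigma_{j+1}$. Indeed, in that case $j<J$ and $\lambda_b,\lambda_b'\ge\sigma_{j+1}$, so both $R(\lambda_b)$ and $R(\lambda_b')$ send $e_j$ to $-e_{j+1}$ by Lemma~\ref{l:psi}(c).

Let $\Sigma$ be the set of remaining coordinates. If $(b,j),(b',j)\in\Sigma$ and $b'\le b$, then
\[
|P_{b,b',j}|\le(q_b+\sigma_{j-1})/Y_j\le2s^{-15}.
\]
By \eqref{eq:gram}, the rows of $G$ in $\Sigma$ have Gram matrix $I+E$ with $\|E\|\le|B|(\mu+2s^{-15})\lesssim1/s$. Restricting $G$ and $O$ to $\Sigma$ and using $O^TO=I$, we find
\[
Q^TQ=I+G^T(O-I)^TE(O-I)G=I+O(1/s).
\]

\emph{Step 2: $DF$ is close to $Q$.}
With $e=\dot t'-O\dot t$, we have
\begin{equation}\label{eq:DF}
\dot F-Q\dot x=G^Te+\dot G^T(t'-t).
\end{equation}
Let $d=Uu-u$. Lemma~\ref{l:psi}(b) gives $\|t_b'-t_b\|\le2|d_b|$ everywhere. A gate with angle $0$ has $\dot\theta_c=0$, so an inactive label has $d_b=\dot d_b=0$. It follows that $\dot t_b'=\dot t_b$ and $e_b=0$ for $b\notin B$.

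Differentiating \eqref{eq:conj} gives
\[
\mathbf R'e=\dot{\mathbf U}\mathbf Rt+\mathbf U\dot{\mathbf R}t-\dot{\mathbf R}'t'.
\]
Restrict this to the blocks in $B$ and apply Lemma~\ref{l:psi}(a):
\[
\|e\|\le\|\dot Uu\|+5\kappa\|\dot\lambda_B\|+5\kappa\|\dot\lambda_B'\|.
\]
Since $|\eta u_b|\le w_b+\delta$, Proposition~\ref{p:chain}(c) applies to $\eta u$. Together with Lemma~\ref{l:bessel} and $|\dot\eta|\le2\eta\|\dot x\|/\|x\|$, it gives
\[
\|\dot Uu\|\lesssim\kappa\|\dot w\|/\eta\lesssim\kappa\|\dot x\|.
\]
Also $\|\dot\lambda_B\|\lesssim\|\dot x\|$ and
\[
\|\dot\lambda_B'\|\le\|\dot t_B'\|+\|\dot q\|\le\|\dot t_B\|+\|e\|+\|\dot q\|\lesssim\|\dot x\|+\|e\|.
\]
Thus $\|e\|\lesssim\kappa(\|\dot x\|+\|e\|)$, and so $\|e\|\lesssim\kappa\|\dot x\|$ for large $s$. By Lemma~\ref{l:bessel}(a), $\|G^Te\|\le2\|e\|$.

For the last term of \eqref{eq:DF}, we claim that $|t_{b,j}'-t_{b,j}|\le10\sigma_{j+1}$. For $j<J$ this follows from Lemma~\ref{l:psi}(c), because $\Psi_{q_b}(t_b)$ and $\Psi_{q_b}(t_b')$ agree in coordinate $j+1$. For $j=J$ it follows from $2|d_b|\le4\|u\|\le\sigma_J$. By \eqref{eq:gram}, block $j$ of $\dot G^T(t'-t)$ has norm at most
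\[
10\sqrt2\,|B|\,\frac{\sigma_{j+1}}{Y_j}\|\dot x_j\|\lesssim\frac1s\|\dot x_j\|.
\]
Block $0$ vanishes. Hence $\|DF-Q\|\lesssim\kappa$ almost everywhere.

\emph{Step 3: mollification.}
The field $Q$ is jointly continuous in $x$ and the secrets. The incoherent secrets form a compact set, and for them $Q=I$ outside a fixed ball. So $Q$ has a modulus of continuity that does not depend on the secrets, and Fact~\ref{f:had} applies with a common radius. The last two assertions hold because $F$ is $2$-Lipschitz and equals the identity for $\|x\|\le\delta$ and for $\|x\|\ge C/\alpha_0$.
\end{proof}

\section{Intractability of thicker annuli}

\subsection{Annuli centered at the origin}

Let $e_0$ be the unit vector along $x_0$. The hard equation is $\tilde F(x)-e_0=0$, whose residual at the origin is $1$. We prove the lower bound for a stronger oracle. A \emph{ball query} at $x$ returns $\tilde F$ on the whole ball of radius $\delta/8$ around $x$.

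\begin{proposition}\label{p:hide}
Draw the secrets conditioned on incoherence. Any randomized method making at most $2^s$ ball queries satisfies the following with probability at least $1-2e^{-s^2/5}$: every point $x$ of every queried ball has $\|\tilde F(x)-e_0\|>1/2$.
\end{proposition}

\begin{proof}
First draw the secrets without conditioning. The formulas for $F$ and $\tilde F$ still make sense, and we let the method act arbitrarily on answers it does not expect.

Let $F^{(\ell)}$ be defined like $F$, except that $w_b$ is set to zero for $b>\ell$. By Proposition~\ref{p:chain}(a), $F^{(\ell)}$ depends only on $\omega_2,\dots,\omega_{\ell+1}$. It agrees with $F$ wherever $\lambda_b=0$ for all $b>\ell$.

Consider a simulated run in which query $\ell$ is answered with the mollification of $F^{(\ell)}$. Its $\ell$th query point $x^\ell$ is independent of all $\omega_b$ with $b>\ell$. Apply \eqref{eq:hoeff} conditionally on $x^\ell$ and the secrets before $\omega_b$, and take a union bound over at most $2^{s+1}N^2J$ events. With probability at least $1-e^{-s^2/5}$,
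\[
|\avg(\omega_b\zeta_j)|\le\mu\quad\text{and}\quad|\avg(\omega_b\omega_{b'}\zeta_j^2)|\le\mu
\quad\text{at }x^\ell
\]
for all $\ell$, all $b>\ell$, all $b'\le b$, and all $j$.

On this event, $|t_{b,j}|$ and $Y_j|P_{b,b',j}|$ are at most $\sigma_{j-1}/2$ at $x^\ell$. They are $2$-Lipschitz, so $\lambda_b=0$ within distance $\delta/4$ of $x^\ell$ for every $b>\ell$. The simulated answers are therefore correct, and by induction the real run equals the simulated run. Conditioning on incoherence at most doubles the probability of failure.

Let $x$ lie in a queried ball. Since $2^s<N$, we have $\lambda_N=0$ within distance $\delta/8$ of $x$. If $\|x\|\le1.9$, then $\eta=1$ there, and Proposition~\ref{p:chain}(b) gives $|\tilde F(x)_0|\le1/4$. If $\|x\|>1.9$, Proposition~\ref{p:F} gives $\|\tilde F(x)\|\ge1.9(1-O(\kappa))$. In both cases $\|\tilde F(x)-e_0\|>1/2$.
\end{proof}

\subsection{Moving the center}

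A real M\"obius transformation that fixes the origin carries the unit circle to the circle $|z-a|=1$. The corresponding operator transformation preserves the difficulty of finding a zero.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $s=\lfloor n^{1/100}\rfloor$, so that $1+Jm\le n$ and $\kappa\lesssim1/\ln n$. Extend $\tilde F$ by the identity on the unused coordinates. Propositions~\ref{p:F} and~\ref{p:hide} remain valid.

For large $n$, the map $a\tilde F$ is a contraction with factor at most $(1+|a|)/2$. Thus $I-a\tilde F$ is a diffeomorphism, and
\[
A\big(x-a\tilde F(x)\big)=(1-a^2)\big(\tilde F(x)-e_0\big)
\]
defines a $C^\infty$ operator with $\|A0\|=1-a^2$.

For two points $x,x'$, write $v=x-x'$ and $y=\tilde F(x)-\tilde F(x')$. The corresponding inputs of $A$ differ by $v-ay$, and the outputs of $A-aI$ differ by $y-av$. We have
\[
\|y-av\|^2-\|v-ay\|^2=(1-a^2)(\|y\|^2-\|v\|^2)=O(\kappa)\|v\|^2
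\]
and $\|v-ay\|\ge\frac12(1-|a|)\|v\|$. Therefore $A\in\cA_{a,\varepsilon}$ whenever $\varepsilon\ge C_a/\ln n$, for a suitable $C_a$.

A local query to $A$ at $z$ can be simulated with ball queries to $\tilde F$. By Proposition~\ref{p:F}, the solution $x$ of $x=z+a\tilde F(x)$ lies within $O_a(1/\alpha_0)$ of $z/(1-a)$. Starting there, $O_a(s^9)$ fixed-point iterations reach a point within $\delta/16$ of $x$. One more ball query determines $x$ and determines $A$ near $z$.

Count the method's output as a query. Simulating $2^{n^{1/101}}+1$ local queries takes fewer than $2^s$ ball queries. If the output $z$ satisfies $\|Az\|\le\frac12\|A0\|$, then a queried ball contains an $x$ with $\|\tilde F(x)-e_0\|\le1/2$. By Proposition~\ref{p:hide}, this has probability at most $2e^{-s^2/5}\le2^{-n^{1/101}}$.
\end{proof}

\subsection{Impossibility proofs from the SRG}

Intractability of a class can now be read from a picture.

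\begin{corollary}\label{c:circle}
Let $\cA$ be SRG-full. Suppose the interior of $\cG(\cA)$ contains a circle that is centered on the real axis and has the origin strictly inside it. Then the lower bound of Theorem~\ref{thm:main}(ii) holds for $\cA$ in all sufficiently large dimensions.
\end{corollary}

\begin{proof}
After scaling, the circle is $|z-a|=1$ with $|a|<1$. By compactness, $\cG(\cA)$ contains an annulus around it of some fixed half-width $\varepsilon>0$. SRG-fullness gives $\cA_{a,\varepsilon}\subseteq\cA$, and $\varepsilon\ge C_a/\ln n$ for large $n$.
\end{proof}

For example, the $L$-Lipschitz and $\gamma$-inverse Lipschitz operators have SRG $\{1/\gamma\le|z|\le L\}$. They are intractable for every fixed $\gamma L>1$, while for $\gamma L=1$ they are affine.

As another example, consider $L$-Lipschitz operators satisfying
\[
\langle Ax-Ay,x-y\rangle\ge-\rho\|Ax-Ay\|^2.
\]
Their SRG is the disk $|z|\le L$ with the open disk of diameter $[-1/\rho,0]$ removed. Dimension-free methods are known when $\rho L<1$ \cite{AKW}. When $\rho L>1$, Corollary~\ref{c:circle} applies to any circle $|z|=r$ with $1/\rho<r<L$.

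\section{Conclusion}

We located, up to a constant factor, the thickness at which an SRG around the origin stops admitting efficient methods. At thickness $c/\log n$, nonlinear equations cost $O(n)$ evaluations per halving of the residual. At thickness $C/\log n$, they cost exponentially many in a power of $n$, whatever derivatives are available.

The result is asymptotic, and we have not optimized its constants. We also do not determine the true exponent. For fixed $\varepsilon<1-|a|$, searching a net takes $2^{O(n)}$ evaluations, so the exponent lies between $1/101$ and $1$. Closing this gap, and understanding SRGs that surround the origin without containing a circle, are natural next steps.

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Fact~\ref{f:had}]
Choose the radius so that $Q$ varies by at most $\gamma$ over that distance. The Jacobian of the mollified map is then within $2\gamma$ of $Q$, so its singular values lie in $[1-3\gamma,1+3\gamma]$. Hadamard's theorem \cite{OR} states that a $C^1$ map of $\R^d$ whose Jacobian is everywhere invertible, with uniformly bounded inverse, is a diffeomorphism of $\R^d$. Integrating the Jacobians of the map and of its inverse along segments gives distortion $3\gamma$. Letting the radius tend to zero gives the same distortion for $F$, which is therefore also a bijection.
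\end{proof}

\begin{proof}[Proof of Fact~\ref{f:max}]
Give label $b$ the mass $w_b^2$. Then $f$ is bounded by the uncentered maximal function of $b\mapsto y_b/w_b$ for this measure. Every finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence the maximal operator has weak type $(1,1)$ with constant $2$, for any measure on the line. It also has norm $1$ on $L^\infty$. Marcinkiewicz interpolation gives a universal $L^2$ bound, which is the assertion.
\end{proof}

\end{document}
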